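# Faceted Navigation in Horn Abduction Is Triple-Exponential in Treewidth under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A facet of an abduction instance is a hypothesis that occurs in some, but not all, minimal explanations. Schmidt, Maizia, Lagerkvist, and Fichte showed that recognizing a facet is often about as hard as deciding whether an explanation exists. We show how quickly the cost grows beyond single facets, measured in the primal treewidth $t$ of the knowledge base. We study the question whether one can commit to $\ell$ hypotheses so that at least $k$ facets remain. For definite Horn theories it is NP-complete, just like facet recognition. Yet under the Exponential Time Hypothesis (ETH), its optimal dependence on treewidth is $2^{2^{2^{\Theta(t)}}}$, compared with $2^{\Theta(t\log t)}$ for facet recognition. Finding two diverse minimal explanations lies in between, at $2^{2^{\Theta(t)}}$. Assuming ETH, we determine exactly which finite Boolean constraint languages require three exponentials for navigation, and which require two for facet recognition and for diversity.

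## 1 Introduction

Mira looks after a greenhouse. One evening she finds that her seedlings have wilted (a *manifestation*). A hot afternoon, a stuck vent, or a broken pump could each be part of the story (*hypotheses*). She has no wish to read through every possible diagnosis. Instead, she adopts a few working assumptions and looks at which causes are still undecided. She would like to settle a good part of the diagnosis while keeping enough alternatives open.

Searching for such causes is *abduction*. Its propositional form is $\Sigma_2^{\mathrm P}$-complete (Eiter and Gottlob 1995), and its Boolean fragments have been classified (Nordh and Zanuttini 2008). Schmidt et al. (2025) call the undecided hypotheses *facets*. They give an almost complete classification of facet recognition in Post's lattice, and they show that finding two *diverse* explanations is NP-hard already for implications. They suggest parameters of the instance as a way forward.

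We ask how much the standard structural parameter, treewidth, can achieve. Besides facet recognition (IsFacet) and diversity (Div-ABD), we consider diversity of minimal explanations (Div-ABD$_\subseteq$). We also formulate Mira's question as a decision problem (Nav-ABD): are there $\ell$ hypotheses that leave at least $k$ facets once they are enforced?

Our **main contributions**, all for finite Boolean constraint languages, are as follows.

1. We prove that Nav-ABD is NP-hard on instances of size $n$ and pathwidth $O(\log\log n)$. This holds already for the single clause type $x\wedge y\to z$, and also for $x\to y\vee z$. Under ETH, three exponentials in the treewidth are therefore necessary, although both problems lie in NP. We give a matching algorithm.
2. We locate this behavior in Post's lattice. Two exponentials suffice if the language is affine or has a near-unanimity polymorphism. Under ETH, every other language needs three.
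3. For all these other languages, we give ETH-tight bounds for the hard cases of IsFacet and for both diversity problems (Table 1). Horn and dualHorn change places here. Facets are easier for dualHorn, but Div-ABD is easier for Horn by a whole exponential.

| Finite language $\Gamma$ | IsFacet | Div-ABD | Div-ABD$_\subseteq$ | Nav-ABD |
|---|---|---|---|---|
| affine or near-unanimity | $2^{t^{O(1)}}$ | $2^{t^{O(1)}}$ | $2^{t^{O(1)}}$ | $2^{2^{t^{O(1)}}}$ |
| $\mathsf{IE}\subseteq\langle\Gamma\rangle\subseteq\mathsf{IE}_2$ (Horn) | $2^{\Theta(t\log t)}$ | $2^{\Theta(t\log t)}$ | $2^{2^{\Theta(t)}}$ | $2^{2^{2^{\Theta(t)}}}$ |
| $\mathsf{IV}\subseteq\langle\Gamma\rangle\subseteq\mathsf{IV}_2$ (dualHorn) | in P | $2^{2^{\Theta(t)}}$ | $2^{2^{\Theta(t)}}$ | $2^{2^{2^{\Theta(t)}}}$ |
| $\mathsf{IN}\subseteq\langle\Gamma\rangle$ | $2^{2^{\Theta(t)}}$ | $2^{2^{\Theta(t)}}$ | $2^{2^{\Theta(t)}}$ | $2^{2^{2^{\Theta(t)}}}$ |

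*Table 1. Dependence on the primal treewidth $t$, up to polynomial factors in the input size. Lower bounds assume ETH and also hold for pathwidth. The first row lists upper bounds only. The entry "in P" is due to Schmidt et al. (2025).*

**Related Works.** Navigation by enforcing facets comes from answer-set programming (Alrabbaa et al. 2018; Fichte et al. 2022). Schmidt et al. (2026) study representative sets of explanations, parameterized by distance and by cardinalities.

Gottlob et al. (2010) showed that abduction is tractable for bounded treewidth. The closest work is by Lampis et al. (2018), who prove ETH-tight double-exponential bounds for abduction over unrestricted clauses. For unrestricted clauses, our IsFacet lower bound is essentially theirs. For relevance under subset-minimality they give a triple-exponential algorithm, and one by-product of Lemma 3.6 is a double-exponential one. Their lower bounds encode 2-QBF and do not cover Horn or dualHorn theories.

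Triple-exponential treewidth bounds are known for problems on the third level of the polynomial hierarchy (Marx and Mitsou 2016; Fichte et al. 2020). Foucaud et al. (2024) obtained double-exponential bounds inside NP by sending Sperner codes through a small separator. We use their idea for one of two nested compression steps. We also adapt the marker technique behind the NP-hardness of extending a set to a minimal transversal (Boros et al. 1998). A related blow-up caused by minimality is known for decision diagrams of prime implicants (Hayase and Imai 1998). Our $2^{\Theta(t\log t)}$ bounds use ordering arguments in the style of Kim and Gonçalves (2013) and Hecher (2022).

## 2 Preliminaries

### 2.1 Computational Complexity

We assume familiarity with tree and path decompositions. The *primal graph* of a formula joins two variables if they occur in a common atom. The *incidence graph* of a set of clauses joins each clause to its variables. Unless stated otherwise, widths refer to the primal graph. We write $t$ for the treewidth and $n$ for the instance size. A tree decomposition of width at most $2t+1$ can be found in time $2^{O(t)}n^{O(1)}$ (Korhonen 2021).

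To *insert* a new vertex at a bag of a path decomposition, we put a copy of that bag directly next to it and add the vertex to the copy. Inserting any number of vertices at existing bags increases the width by at most one.

ETH (Impagliazzo and Paturi 2001) implies that 3-SAT on $N$ variables has no $2^{o(N)}$-time algorithm. Let $\exp_2(x)=2^{2^x}$ and $\exp_3(x)=2^{\exp_2(x)}$.

**Definition 2.1.** A problem has *height 2* if it is solvable in time $\exp_2(O(t))\,n^{O(1)}$ and is NP-hard on instances of pathwidth $O(\log n)$. It has *height 3* if it is solvable in time $\exp_3(O(t))\,n^{O(1)}$ and is NP-hard on instances of pathwidth $O(\log\log n)$.

Under ETH, a problem of height $i$ has no algorithm running in time $\exp_i(o(t))\,n^{O(1)}$. On the hard instances such an algorithm would take time $2^{n^{o(1)}}$, so it would solve 3-SAT in time $2^{N^{o(1)}}$.

### 2.2 Restrictions of Constraint Languages

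Throughout, $\Gamma$ is a fixed finite set of Boolean relations. A *$\Gamma$-formula* is a conjunction of atoms over $\Gamma$, where variables may repeat. The co-clone $\langle\Gamma\rangle$ consists of the relations definable from $\Gamma$ and equality by conjunction and existential quantification.

The co-clones of Horn and dualHorn relations are $\mathsf{IE}_2$ and $\mathsf{IV}_2$. Further, $\mathsf{IE}=\langle\{x\wedge y\to z\}\rangle$ and $\mathsf{IV}=\langle\{x\to y\vee z\}\rangle$. The co-clone $\mathsf{IN}$ contains every relation that is closed under complementing tuples and includes both constant tuples.

An operation of arity $r\ge3$ is a *near-unanimity operation* if it returns $c$ whenever at least $r-1$ arguments equal $c$. We call $\Gamma$ *narrow* if its relations are all affine over $\mathbb F_2$, or are all preserved by one near-unanimity operation. We use three known facts.

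- **(F1)** Every finite $\Gamma$ falls into exactly one row of Table 1 (Post 1941; Böhler et al. 2005).
- **(F2)** Let a relation be preserved by an $r$-ary near-unanimity operation. Then it contains every tuple whose projections to at most $r-1$ coordinates all lie in the corresponding projections of the relation (Baker and Pixley 1975).
- **(F3)** If $\Gamma$ is neither essentially positive nor essentially negative, then every relation in $\langle\Gamma\rangle$ is definable without equality (Mahmood et al. 2021, Lemma 9). This applies whenever $(x\to y)\in\langle\Gamma\rangle$ or $\mathsf{IN}\subseteq\langle\Gamma\rangle$.

### 2.3 Propositional Abduction

An instance over $\Gamma$ is a triple $I=(\mathrm{KB},H,M)$, where KB is a $\Gamma$-formula and $H,M\subseteq\operatorname{var}(\mathrm{KB})$ are the hypotheses and manifestations. A set $E\subseteq H$ is an *explanation* if $\mathrm{KB}\wedge E$ is satisfiable and entails $M$. We write $\mathcal E(I)$ for the explanations and $\mathcal E_M(I)$ for the subset-minimal ones. Subsets of an explanation are consistent with KB, and entailment is monotone. Hence an explanation $E$ is minimal exactly when no set $E\setminus\{h\}$ with $h\in E$ entails $M$.

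For a family $\mathcal F$ of subsets of $H$, let $\operatorname{fac}(\mathcal F)$ be the set of hypotheses that occur in some but not all members. The *facets* of $I$ are the elements of $\operatorname{fac}(\mathcal E_M(I))$. The problem IsFacet$(\Gamma)$ asks whether a given hypothesis is a facet.

**Example 2.2.** In the greenhouse, the hypotheses are heat $h$, a stuck vent $v$, a broken pump $p$, an empty reserve tank $e$, and a closed reserve valve $c$. The manifestation $m$ is wilting, and
$$\mathrm{KB}=\{h\wedge v\to m,\quad h\wedge p\wedge e\to m,\quad h\wedge p\wedge c\to m\}.$$
The minimal explanations are $\{h,v\}$, $\{h,p,e\}$, and $\{h,p,c\}$. Every hypothesis except $h$ is a facet.

## 3 Navigating with Facets

Enforcing hypotheses discards the minimal explanations that do not contain them.

**Definition 3.1.** For $R\subseteq H$, the *facets under $R$* are the elements of $\operatorname{fac}(\{E\in\mathcal E_M(I): R\subseteq E\})$.

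> **Nav-ABD$(\Gamma)$**
>
> **Given:** An instance $I$ over $\Gamma$ and integers $\ell\ge0$ and $k\ge1$.
>
> **Task:** Is there a set $R$ of $\ell$ hypotheses with at least $k$ facets under $R$?

**Example 3.2 (Cont.).** No facet remains under $\{h,v\}$, whereas $e$ and $c$ remain under $\{h,p\}$. The answer is yes for $(\ell,k)=(2,2)$ and no for $(2,3)$.

The problem equivalently asks for a nonempty family $\mathcal F\subseteq\mathcal E_M(I)$ with
$$\Big|\bigcap\mathcal F\Big|\ge\ell\qquad\text{and}\qquad|\operatorname{fac}(\mathcal F)|\ge k.\tag{1}$$
Given $R$, take all minimal explanations that contain it. Given $\mathcal F$, take any $\ell$ elements of its intersection. For a family with two members, $|\operatorname{fac}(\mathcal F)|$ is their Hamming distance. So (1) also extends diversity from pairs to arbitrary families with a large common part.

**Theorem 3.3.** *Let $\Gamma$ be a finite Boolean constraint language.*

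1. *If $\Gamma$ is not narrow, then Nav-ABD$(\Gamma)$ has height 3. Thus, under ETH, it has no algorithm running in time $\exp_3(o(t))\,n^{O(1)}$. If $\Gamma$ is in addition Horn or dualHorn, the problem is NP-complete.*
2. *If $\Gamma$ is narrow, then Nav-ABD$(\Gamma)$ is solvable in time $\exp_2(t^{O(1)})\,n^{O(1)}$. If in addition $(x\to y)\in\langle\Gamma\rangle$, it is NP-hard on instances of pathwidth $O(\log n)$.*

For comparison, we also determine the cost of recognizing one facet.

**Theorem 3.4.** *For finite $\Gamma$, the bounds for IsFacet$(\Gamma)$ in Table 1 hold, with the lower bounds assuming ETH.*

We prove both theorems at the end of this section.

### 3.1 Computational Upper Bounds

Fix a tree decomposition $T$ with at least two nodes, maximum degree three, and bags $X_u$ of size at most $w=O(t+1)$. By duplicating bags, we give each atom, each hypothesis, and each manifestation its own node, whose bag contains its variables. A variable in $H\cap M$ gets two nodes. For an edge $uv$, let $X_{uv}=X_u\cap X_v$, and let $T_{uv}$ be the component of $T-uv$ that contains $u$.

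A *scheme of size $\mu$* gives every edge of $T$ a set of at most $\mu$ *states*, and every node a table of *allowed tuples*. A tuple consists of one state for each incident edge and, at a hypothesis node, one bit. A *run* selects an allowed tuple at every node so that adjacent nodes agree on the state of their edge. Its *output* is the set of hypotheses with bit 1. The scheme *represents* the family of all outputs.

The first part of the next lemma is the usual product construction for diversity (Baste et al. 2022). The second uses arc consistency on trees (Freuder 1982).

**Lemma 3.5.** *Given a scheme of size $\mu$ representing $\mathcal G$, we can*

1. *compute $\operatorname{fac}(\mathcal G)$ and the largest distance between members of $\mathcal G$ in time $(\mu n)^{O(1)}$, and*
2. *decide in time $2^{O(\mu)}n^{O(1)}$ whether a nonempty $\mathcal F\subseteq\mathcal G$ satisfies (1).*

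*Proof.* For the first part, dynamic programming over $T$ decides whether there is a run with a prescribed bit. On pairs of states, it maximizes the number of bits in which two runs differ.

For the second part, label every edge with a nonempty set of states and every hypothesis with a nonempty subset of $\{0,1\}$. Call the labeling *stable* if, at every node, each element of each label at that node occurs in an allowed tuple whose entries all belong to the labels.

Given a nonempty $\mathcal F\subseteq\mathcal G$, choose one run per member and collect the values they use. This labeling is stable. A hypothesis has label $\{1\}$ exactly if it lies in $\bigcap\mathcal F$, and label $\{0,1\}$ exactly if it lies in $\operatorname{fac}(\mathcal F)$.

Conversely, take a stable labeling. Every allowed tuple within the labels extends outward along the tree to a run within the labels. The outputs of these runs form a nonempty family in which each hypothesis takes exactly the bits in its label.

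It therefore suffices to find a stable labeling in which at least $\ell$ hypotheses have label $\{1\}$ and at least $k$ have label $\{0,1\}$. Each edge has at most $2^\mu$ labels, and stability is a condition on single nodes. Dynamic programming with two counters decides this. ∎

**Lemma 3.6.** *Both $\mathcal E(I)$ and $\mathcal E_M(I)$ have schemes of size $\exp_2(O(w))$, computable in time $\exp_2(O(w))\,n^{O(1)}$.*

*Proof.* Let $E\subseteq H$. Define $\varphi_u$ to be the atom of $u$ if $u$ is an atom node, the unit clause $(h)$ if $u$ is the node of a hypothesis $h\in E$, and true otherwise. Let $\varphi_{uv}$ be the conjunction of these formulas over $T_{uv}$, viewed as a formula on all variables in the bags of $T_{uv}$. We define two relations on $X_{uv}$:

- $A_{uv}$ is the projection of the models of $\varphi_{uv}$;
- $B_{uv}$ is the projection of those models that falsify a manifestation whose node lies in $T_{uv}$.

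Different branches at $u$ share only variables of $X_u$, which gives the following recurrences. Consider the assignments to $X_u$ that satisfy $\varphi_u$ and whose restrictions lie in $A_{su}$ for all neighbors $s\ne v$ of $u$. Their projection is $A_{uv}$. To obtain $B_{uv}$, keep only those that falsify a manifestation with node $u$, or whose restriction lies in $B_{su}$ for some $s\ne v$.

A state of $uv$ is a quadruple $(A_{uv},A_{vu},B'_{uv},B'_{vu})$ of relations on $X_{uv}$. The table at $u$ imposes three conditions.

- **(a)** Each outgoing $A_{uv}$ equals the result of its recurrence. Each outgoing $B'_{uv}$ is a subset of the result of the recurrence for $B_{uv}$, evaluated with the incoming sets $B'_{su}$.
- **(b)** Some assignment to $X_u$ satisfies $\varphi_u$ and all incoming $A_{su}$. If $u$ is the node of a manifestation, every such assignment makes it true.
- **(c)** If $u$ is a hypothesis node with bit 1, some assignment to $X_u$ satisfies all incoming $A_{su}$ and at least one incoming $B'_{su}$. It need not satisfy $\varphi_u$.

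Consider a run with output $E$. By (a) and induction on the size of $T_{uv}$, the sets $A_{uv}$ are the true ones and $B'_{uv}\subseteq B_{uv}$. Condition (b) then says that $E$ is an explanation. For each $h\in E$, condition (c) provides a model of $\mathrm{KB}\wedge(E\setminus\{h\})$ that falsifies a manifestation. So $E$ is minimal.

Conversely, every minimal explanation has a run with $B'_{uv}=B_{uv}$. Omitting the sets $B'$ and condition (c) gives a scheme for $\mathcal E(I)$. There are at most $2^{4\cdot2^w}$ states, and the conditions can be tested by listing the assignments to a bag. ∎

For narrow languages there are few possible relations $A_{uv}$, in line with the theory of few subpowers (Berman et al. 2010). The sets $B_{uv}$ need a separate argument, since they are unions over many manifestations.

**Lemma 3.7.** *If $\Gamma$ is narrow, the bound $\exp_2(O(w))$ in Lemma 3.6 can be replaced by $2^{w^{O(1)}}$.*

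*Proof.* Removing states creates no new runs. So it suffices to list $2^{w^{O(1)}}$ states per edge that leave a run for every output.

Suppose that $\Gamma$ is affine. Let $L$ be the solution space of $\varphi_{uv}$, and let $L'$ be the affine subspace on which all manifestations with nodes in $T_{uv}$ are true. With $\pi$ the projection to $X_{uv}$, we have $A_{uv}=\pi(L)$ and $B_{uv}=\pi(L\setminus L')$. If $L'$ is empty, then $B_{uv}=\pi(L)$. Otherwise, the nonempty fibers of $\pi$ in $L$ have a common size, and so do those in $L'$. If the two sizes agree, then $B_{uv}=\pi(L)\setminus\pi(L')$. If they differ, then $B_{uv}=\pi(L)$. Thus differences of two possibly empty affine spaces suffice, and there are $2^{O(w^2)}$ of these.

Now let $f$ be an $r$-ary near-unanimity operation preserving $\Gamma$. It also preserves unit clauses, and hence every $A_{uv}$. By (F2), $A_{uv}$ is a conjunction of relations of arity at most $r-1$. This leaves $2^{O(w^{r-1})}$ possibilities.

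Let $E$ be a minimal explanation. For each $h\in E$, choose a model $\sigma_h$ of $\mathrm{KB}\wedge(E\setminus\{h\})$ and a manifestation $m_h$ that it falsifies. Let $E_{uv}$ consist of those $h\in E$ for which the node of $m_h$ lies in $T_{uv}$ and the node of $h$ lies in $T_{vu}$. Put
$$B'_{uv}=\{\sigma_h|_{X_{uv}}: h\in E_{uv}\}.$$
These sets satisfy (a) and (c), because the restrictions of $\sigma_h$ are passed along the path from the node of $m_h$ to the node of $h$.

We claim that $E_{uv}$ is small. For $h\in E_{uv}$ we have $\sigma_h|_{X_{uv}}\notin A_{vu}$. Otherwise, we could combine $\sigma_h$ on $T_{uv}$ with a model of $\varphi_{vu}$ and obtain a model of $\mathrm{KB}\wedge E\wedge\neg m_h$. By (F2), there is a set $J\subseteq X_{uv}$ of size at most $r-1$ such that $\sigma_h|_J$ is not in the projection of $A_{vu}$ to $J$.

Suppose that $r$ distinct hypotheses yield the same $J$ and the same $\sigma_h|_J$. Applying $f$ to their models gives a model $\tau$ of KB with $\tau|_J=\sigma_h|_J$. Each element of $E$ is false in at most one of the $r$ models, so $\tau$ satisfies $E$. But then $\tau|_{X_{uv}}\in A_{vu}$, a contradiction.

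Hence $|B'_{uv}|\le(r-1)(2w+1)^{r-1}$, and there are only $2^{O(w^r)}$ sets of this size. ∎

For Horn theories, explanations that need not be minimal have a smaller certificate.

**Lemma 3.8.** *If $\Gamma$ is Horn, then $\mathcal E(I)$ has a scheme of size $2^{O(w\log w)}$. We can compute it, and decide IsFacet$(\Gamma)$, in time $2^{O(w\log w)}n^{O(1)}$.*

*Proof.* Replace each atom by equivalent Horn clauses on its variables. A set $E$ is an explanation exactly if there are a model of $\mathrm{KB}\wedge E\wedge M$ and a linear order of the variables in which every true variable is *justified*. This means that it lies in $E$, or is the head of a clause whose body variables are true and smaller. Justified variables are entailed, by induction along the order. For the converse, take the least model and the order of forward chaining.

A state of $uv$ records the assignment and the order on $X_{uv}$. For each true variable, it also records a direction along $uv$. The table at $u$ asks for an assignment and an order on $X_u$ that extend the incident states and satisfy $\varphi_u$ and any manifestation with node $u$. Moreover, each true variable of $X_u$ must be justified by the clause or the bit at $u$, or have an edge directed away from $u$.

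In a run, following the directions of a variable never reverses an edge, so it leads to a justification. Two linear orders that agree on their common elements have a common linear extension. The orders of the bags therefore combine along the tree. Conversely, a justified model gives a run if we direct all edges toward one justification of each true variable.

A hypothesis $x$ belongs to a minimal explanation exactly if there are an explanation $E\ni x$, an $m\in M$, and a model $\tau$ of $\mathrm{KB}\wedge(E\setminus\{x\})\wedge\neg m$. We test this for each $m$ by adding $\tau|_{X_{uv}}$ to the states. Some minimal explanation avoids $x$ exactly if some explanation does, which the scheme also decides. ∎

### 3.2 Computational Lower Bounds

A *rule* is a clause $a_1\wedge\dots\wedge a_r\to b$, and a *dual rule* is a clause $b\to a_1\vee\dots\vee a_r$. In both cases $r\ge1$. An implication is of both kinds. The following lemma, which builds on standard clause splitting (compare Lampis et al. 2018), lets us work with long clauses.

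**Lemma 3.9.** *Let $I$ be an instance made of rules and dual rules, given with a path decomposition of its incidence graph of width $p\ge1$. Assume one of the following:*

1. *all clauses are implications and $(x\to y)\in\langle\Gamma\rangle$;*
2. *all clauses are rules and $\mathsf{IE}\subseteq\langle\Gamma\rangle$;*
3. *all clauses are dual rules and $\mathsf{IV}\subseteq\langle\Gamma\rangle$;*
4. *$\mathsf{IN}\subseteq\langle\Gamma\rangle$.*

*Then we can compute in polynomial time an instance over $\Gamma$ of primal pathwidth $O(p)$. In cases 1–3 it has the same explanations as $I$. In case 4 its explanations are the sets $E\cup\{\top\}$ with $E\in\mathcal E(I)$, where $\top$ is a new hypothesis.*

*Proof.* For a clause $C$, choose for each $a_j$ a bag containing $C$ and $a_j$. After duplicating bags and renumbering, these bags are distinct and appear in the order $1,\dots,r$. With new variables $c_j$, replace a rule by
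$$a_1\to c_1,\qquad c_{j-1}\wedge a_j\to c_j\quad(2\le j\le r),\qquad c_r\to b.$$
Replace a dual rule by $c_1\to a_1$, the clauses $c_j\to c_{j-1}\vee a_j$, and $b\to c_r$. In both cases, existentially quantifying the $c_j$ gives back $C$, so the explanations are unchanged.

In the decomposition, replace $C$ by $b$. Put $c_j$ into all bags from the $j$-th to the $(j+1)$-st chosen bag, and put $c_r$ into the last chosen bag. Each occurrence of a clause gives way to at most three variables. We obtain a primal decomposition of width $O(p)$.

In case 4, replace every atom $\rho(x,y,z)$ by
$$\big(\top\wedge\rho(x,y,z)\big)\vee\big(\neg\top\wedge\rho(\neg x,\neg y,\neg z)\big).$$
Here implications are written as ternary clauses with a repeated variable. This four-ary relation is closed under complement and contains both constant tuples, so it lies in $\mathsf{IN}$. Following Schmidt et al. (2025), we add $\top$ to both $H$ and $M$. Setting $\top$ to 0 and everything else to 1 gives a model, because $\rho(0,0,0)$ holds. Hence every explanation contains $\top$. With $\top=1$ we recover the previous knowledge base.

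Finally, replace each atom by an equality-free definition over $\Gamma$, using (F3). Its constantly many auxiliary variables go into a copy of a bag that contains the atom. ∎

The new hypothesis in case 4 changes neither facets nor distances. In (1), it only increases $\ell$ by one.

**The bus.** For $q\ge1$, the *bus* consists of $2q$ new variables $b_{i,c}$, where $1\le i\le q$ and $c\in\{0,1\}$. A word $u\in\{0,1\}^q$ has the code $S_u=\{b_{i,u_i}:1\le i\le q\}$. No code contains another. Given sets $K_u\subseteq H$, the *dual bus* consists of the clauses
$$v\to\bigvee S_u\quad(v\in K_u),\qquad\qquad b\to g_u\quad(b\in S_u),$$
with one new variable $g_u$ for each $u$.

**Lemma 3.10.** *Let $E\subseteq H$. If $E\cap K_u\ne\emptyset$, then $E$ and the dual bus entail $g_u$. Otherwise, the dual bus has a model in which $g_u$ is false and the true hypotheses are exactly those in $E$.*

*Proof.* The first claim is immediate. For the second, make $g_u$ and the variables in $S_u$ false, and all other non-hypotheses true. Every other code then contains a true variable, and all elements of $K_u$ are false. ∎

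We now show that minimality can check constraints on $2^q$ literals through a bus of size $2q$.

**Definition 3.11.** A *hub system* has $2^{q-1}$ Boolean *hub variables*, any number of *local variables*, and a set of *nogoods*. A nogood is either a nonempty set of local literals (a *local nogood*) or a pair of one hub literal and one local literal (a *link*). A *solution* is a set of literals that contains exactly one literal of each variable and includes no nogood. The *local graph* joins two local variables if they occur in a common local nogood.

**Lemma 3.12.** *Let a hub system with literal set $L$ be given, together with a path decomposition of its local graph of width $p$. In polynomial time we can construct one instance made of rules and one made of dual rules, with incidence path decompositions of width $O(p+q)$. Each has hypotheses $L\cup Z$, for a set $Z$ disjoint from $L$, and satisfies*
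$$\{E\in\mathcal E_M(I):|E|\ge|Z|\}=\{Z\cup\alpha:\alpha\text{ is a solution}\}.$$

*Proof.* Every literal becomes a hypothesis of its own, so $y$ and $\bar y$ are now separate variables. Identify the hub literals with the words $u\in\{0,1\}^q$, and let $K_u$ be the set of local literals linked to $u$. Introduce a *block* $Z_D$ for each local nogood $D$ and a block $Z_u$ for each hub literal $u$. Each block consists of $|L|+1$ new hypotheses, and $Z$ is their union.

To *require* $a\vee a'$, we add a new manifestation $m$ with the clauses $a\to m$ and $a'\to m$. In both instances we require

- $y\vee\bar y$ for every variable $y$ of the system,
- $z\vee\lambda$ for every local nogood $D$, $z\in Z_D$, and $\lambda\in D$,
- $z\vee u$ for every hub literal $u$ and $z\in Z_u$.

For $E\subseteq L\cup Z$, let $z_D$, $z_u$, and $\kappa_u$ stand for the statements $Z_D\subseteq E$, $Z_u\subseteq E$, and $K_u\cap E\ne\emptyset$. Let a literal stand for its membership in $E$. The manifestations introduced so far are entailed exactly if
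$$\bigwedge_y(y\vee\bar y)\ \wedge\ \bigwedge_D\bigwedge_{\lambda\in D}(z_D\vee\lambda)\ \wedge\ \bigwedge_u(z_u\vee u).\tag{2}$$

*Dual rules.* Add the dual bus for the sets $K_u$, and require $z\vee g_u$ for all $u$ and $z\in Z_u$. By Lemma 3.10, the new manifestations are entailed exactly if
$$\bigwedge_u(z_u\vee\kappa_u).\tag{3}$$

*Rules.* Instead, add for each bus variable $b$ the rule
$$\bigwedge\{z: z\in Z_u\text{ for some }u\text{ with }b\notin S_u\}\to b.$$
Add one manifestation $m^*$ and a rule deriving $m^*$ from the conjunction of all bus variables. For each link $\{u,v\}$ with hub literal $u$, add the rule $v\wedge\bigwedge S_u\to m^*$.

The whole bus is derived exactly if all $z_u$ hold. Since no code contains another, all of $S_u$ is derived exactly if $z_{u'}$ holds for every $u'\ne u$. So $m^*$ is entailed exactly if
$$\bigwedge_u z_u\ \vee\ \bigvee_u\Big(\kappa_u\wedge\bigwedge_{u'\ne u}z_{u'}\Big).\tag{4}$$

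*Correctness.* In both instances the all-1 assignment is a model, and no hypothesis occurs positively in a clause. The explanations are therefore described by (2) and (3) in one instance, and by (2) and (4) in the other. Conditions (3) and (4) differ in general, but they agree where we need them. Both hold if all $z_u$ hold, and both reduce to $\kappa_u$ if $z_u$ alone fails.

The conditions depend on a block only through whether all of it lies in $E$. A minimal explanation thus contains each block entirely or not at all. If it misses a block, it has at most $|Z|-(|L|+1)+|L|<|Z|$ elements. It remains to determine when $Z\cup\alpha$, with $\alpha\subseteq L$, is a minimal explanation.

This set is an explanation exactly if $\alpha$ contains a literal of every variable. In that case:

- no literal can be removed exactly if $\alpha$ contains just one literal of each variable;
- an element of $Z_D$ can be removed exactly if $D\subseteq\alpha$;
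- an element of $Z_u$ can be removed exactly if $u\in\alpha$ and $K_u\cap\alpha\ne\emptyset$, that is, if $\alpha$ includes a link at $u$.

Hence $Z\cup\alpha$ is a minimal explanation exactly if $\alpha$ is a solution.

*Width.* Append one bag per hub variable to the given decomposition, and replace every variable by its two literals. Add the bus to all bags. In the dual instance, add $g_u$ to the bag of $u$. In the other instance, add $m^*$ and the $2q$ rules with a bus variable as head to all bags. The width is now $O(p+q)$.

We insert the remaining vertices in three rounds. First, insert each element of $Z_D$ at a bag containing $D$, and each element of $Z_u$ at the bag of $u$. A bag containing $D$ exists because its variables form a clique in the local graph. Second, insert the manifestation of each requirement $a\vee a'$ at a bag containing $a$ and $a'$. Third, insert each remaining clause at a bag containing all its variables. The width grows by at most three. ∎

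The second compression step uses the hub to store the name of a single vertex. One explanation then names one vertex, and a family of explanations names an arbitrary set of vertices.

**Lemma 3.13.** *If $\Gamma$ is not narrow, Nav-ABD$(\Gamma)$ is NP-hard on instances of pathwidth $O(\log\log n)$. If $(x\to y)\in\langle\Gamma\rangle$, it is NP-hard on instances of pathwidth $O(\log n)$.*

*Proof.* We reduce from Independent Set, with graph $G=(V,F)$ and target size $\kappa\ge2$. Let $N=2^{q-1}$ be the least power of two with $2^N\ge|V|$. Then $N=O(\log|V|)$ and $q=O(\log\log|V|)$. Identify the vertices with distinct words in $\{0,1\}^N$. We build a hub system with hub variables $a_1,\dots,a_N$, whose values form the *address* of a solution.

*Vertices.* For each $x\in V$, add a local variable $s_x$ and the links $\{s_x,[a_i\ne x_i]\}$ for $1\le i\le N$. Brackets denote the corresponding hub literal. These links say that $s_x$ can be true only at address $x$.

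*Edges.* For each $e=\{x,x'\}\in F$, add a local variable $y_e$, and put $\lambda_{e,x}=y_e$ and $\lambda_{e,x'}=\bar y_e$. For each endpoint $x$ of $e$, we enforce that
$$\lambda_{e,x}\text{ is false or the address differs from }x.\tag{5}$$
To do so, take new local variables $c_1,\dots,c_N,d_1,\dots,d_N$ and write $c_0$ for $\lambda_{e,x}$. Add the nogoods
$$\{d_i,[a_i=x_i]\},\qquad\{c_{i-1},\bar d_i,\bar c_i\}\qquad(1\le i\le N),\qquad\{c_N\}.$$
If $c_0$ is true, the local nogoods force some $d_i$ to be true, and then $a_i\ne x_i$. Conversely, suppose that (5) holds. If $c_0$ is false, make all the new variables false. Otherwise, choose $i$ with $a_i\ne x_i$ and make exactly $c_1,\dots,c_{i-1},d_i$ true among them. This avoids all these nogoods.

*Weights.* Let $\Lambda$ be the total number of variables of the forms $a_i$, $c_i$, and $d_i$ with $i\ge1$. Put
$$W_s=\Lambda+1,\qquad W_y=W_s|V|+\Lambda+1.$$
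Give each $s_x$ another $W_s-1$ copies and each $y_e$ another $W_y-1$ copies. A copy $y'$ is tied to its original $y$ by the nogoods $\{y,\bar y'\}$ and $\{\bar y,y'\}$.

The component of $s_x$ in the local graph is a star. Removing $y_e$ from its component leaves isolated vertices and two chains of triangles. So the local graph has pathwidth at most 3. Apply Lemma 3.12, and set
$$\ell=|Z|+W_y|F|,\qquad k=2W_s\kappa.$$

Every member of a family satisfying (1) has at least $|Z|$ elements. Such a family therefore has the form $\{Z\cup\alpha:\alpha\in\mathcal A\}$ for a set $\mathcal A$ of solutions. A variable that is constant on $\mathcal A$ contributes one element to the intersection. A variable that varies contributes two facets. Thus (1) asks for a nonempty $\mathcal A$ with at least $W_y|F|$ constant variables and at least $W_s\kappa$ varying ones. We show that $G$ has an independent set of size $\kappa$ exactly if such an $\mathcal A$ exists.

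("$\Rightarrow$") Let $X$ be independent with $|X|=\kappa$. Each edge has at most one endpoint in $X$. We can therefore fix the $y_e$ so that $\lambda_{e,x}$ is false whenever $x\in X\cap e$. For each $x\in X$, take these values, choose address $x$, and make $s_x$ true and all other $s_{x'}$ false. All conditions (5) hold, so this extends to a solution. On these $\kappa\ge2$ solutions, all $y_e$ are constant and all $s_x$ with $x\in X$ vary. The same holds for their copies.

("$\Leftarrow$") If some $y_e$ varied, the number of constant variables would be at most
$$W_y(|F|-1)+W_s|V|+\Lambda<W_y|F|.$$
So all $y_e$ are constant. Let $X$ be the set of vertices $x$ for which $s_x$ varies. At most $W_s|X|+\Lambda$ variables vary, and hence $|X|\ge\kappa$. Every $x\in X$ is the address of a solution in $\mathcal A$. For each edge $e$, one of its two literals $\lambda_{e,x}$ is true throughout $\mathcal A$. By (5), that endpoint is not in $X$. So $X$ is independent.

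The construction is polynomial, has size at least $|V|$, and has incidence pathwidth $O(q)$. The first claim follows from (F1) and Lemma 3.9.

For the second claim, take the instance made of dual rules and replace the dual bus by the implications $v\to g_u$ for $v\in K_u$. This does not change (3). Putting all $g_u$ into every bag gives width $O(2^q)=O(\log|V|)$, and case 1 of Lemma 3.9 applies. ∎

We turn to single facets. As in Schmidt et al. (2025), two interchangeable hypotheses $x$ and $x'$ ensure that $x$ is dispensable.

**Lemma 3.14.** *If $\mathsf{IN}\subseteq\langle\Gamma\rangle$, then IsFacet$(\Gamma)$ is NP-hard on instances of pathwidth $O(\log n)$.*

*Proof.* Let $\varphi$ be a 3-CNF formula. By repeating clauses, we may index its clauses as $K_u$ with $u\in\{0,1\}^q$ and $q=O(\log|\varphi|)$. The hypotheses are $x$, $x'$, and both literals of every variable. Take the dual bus for the sets $K_u$. Add $x\to m$, $x'\to m$, and $y\wedge\bar y\to m$ for each variable $y$. The manifestations are $m$ and all $g_u$.

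By Lemma 3.10, a set is an explanation exactly if it meets every clause and contains $x$, $x'$, or a complementary pair. A minimal explanation containing $x$ has no complementary pair, so it shows that $\varphi$ is satisfiable. Conversely, within the true literals of a model of $\varphi$, take a minimal set $E$ that meets every clause. Both $E\cup\{x\}$ and $E\cup\{x'\}$ are minimal explanations, so $x$ is a facet.

Removing the bus and $m$ from the incidence graph leaves a forest of caterpillars. The incidence pathwidth is therefore $O(q)$, and Lemma 3.9 applies. ∎

**Lemma 3.15.** *Assume ETH. If $\mathsf{IE}\subseteq\langle\Gamma\rangle$, then IsFacet$(\Gamma)$ cannot be solved in time $2^{o(p\log p)}n^{O(1)}$ on instances of pathwidth $p$.*

*Proof.* In $\kappa\times\kappa$ Clique, we are given a graph on $\{1,\dots,\kappa\}^2$ and seek a clique with one vertex in each row. Under ETH, it has no $2^{o(\kappa\log\kappa)}$-time algorithm (Lokshtanov et al. 2018).

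We express this problem by clauses about a linear order on $P=\{c_0,\dots,c_\kappa,r_1,\dots,r_\kappa\}$. Take the unit clauses $c_{j-1}<c_j$, $c_0<r_i$, and $r_i<c_\kappa$. Placing $r_i$ between $c_{j-1}$ and $c_j$ selects the vertex $(i,j)$. For nonadjacent $(i,j)$ and $(i',j')$ with $i\ne i'$, add
$$(r_i<c_{j-1})\vee(c_j<r_i)\vee(r_{i'}<c_{j'-1})\vee(c_{j'}<r_{i'}).$$
Some linear order satisfies these clauses exactly if the clique exists.

Now treat the elements of $P$ as propositional variables, and add a hypothesis $h_0$. For each occurrence $\omega$ of a comparison $a<b$, add a hypothesis $h_\omega$, a variable $e_\omega$, and the implications $h_\omega\to e_\omega$ and $a\to e_\omega$. For each $b\in P$, add the rule
$$h_0\wedge\bigwedge\{e_\omega:\omega\text{ has right-hand side }b\}\to b.$$
By forward chaining, $E$ entails all of $P$ exactly if $h_0\in E$ and the comparisons $\omega$ with $h_\omega\notin E$ form an acyclic digraph. Call a set of these hypotheses *good* if it entails $P$ and omits some $h_\omega$ from every ordering clause. A good set exists exactly if the ordering clauses are satisfiable.

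Add hypotheses $x,x'$ and the implications $x\to m$ and $x'\to m$. For each ordering clause $C$, add $\bigwedge_{\omega\in C}h_\omega\to m$. Put $M=P\cup\{m\}$. If $E$ is a minimal good set, then $E\cup\{x\}$ and $E\cup\{x'\}$ are minimal explanations. Conversely, removing $x$ from a minimal explanation that contains it leaves a good set. So $x$ is a facet exactly if the clique exists.

Remove $P$, $h_0$, $m$, and the rules with heads in $P$ from the incidence graph. The remaining components have constant size, so the incidence pathwidth is $O(\kappa)$. Lemma 3.9 completes the polynomial reduction. ∎

**Proof of Theorem 3.3.** The algorithms follow from Lemma 3.5(2) together with Lemma 3.6 or Lemma 3.7. The hardness claims are Lemma 3.13. For Horn and dualHorn languages, minimal explanations can be recognized in polynomial time. A family satisfying (1) has a subfamily with at most $2k\le2|H|$ members that also satisfies (1), since two witnesses suffice for each of $k$ facets. This gives membership in NP. ∎

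**Proof of Theorem 3.4.** The upper bounds in the first and last rows follow from Lemma 3.5(1) with Lemmas 3.7 and 3.6. The Horn upper bound is Lemma 3.8. Schmidt et al. (2025) prove membership in P for dualHorn languages. The lower bounds are Lemmas 3.14 and 3.15. ∎

## 4 Diverse Explanations

We now restrict attention to pairs of explanations. The following problem is due to Schmidt et al. (2025).

> **Div-ABD$(\Gamma)$**
>
> **Given:** An instance $I$ over $\Gamma$ and an integer $k\ge0$.
>
> **Task:** Are there $E_1,E_2\in\mathcal E(I)$ with $|E_1\triangle E_2|\ge k$?

In Div-ABD$_\subseteq(\Gamma)$, both explanations must be minimal, so their symmetric difference consists of facets.

**Theorem 4.1.** *For finite $\Gamma$, the bounds for Div-ABD$(\Gamma)$ and Div-ABD$_\subseteq(\Gamma)$ in Table 1 hold, with the lower bounds assuming ETH. Every double-exponential entry in these two columns is a problem of height 2.*

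Three reductions are needed. The first reuses hub systems.

**Lemma 4.2.** *If $\Gamma$ is not narrow, Div-ABD$_\subseteq(\Gamma)$ is NP-hard on instances of pathwidth $O(\log n)$.*

*Proof.* Given a 3-CNF formula $\varphi$, take its variables as hub variables and pad their number to a power of two. For each clause $C$ and literal $\lambda\in C$, add a local variable $d_{C,\lambda}$ and the link $\{d_{C,\lambda},\bar\lambda\}$. For each $C$, add the local nogood $\{\bar d_{C,\lambda}:\lambda\in C\}$. The system has a solution exactly if $\varphi$ is satisfiable. Its local graph has pathwidth at most 2, and $q=O(\log|\varphi|)$.

Let $I=(\mathrm{KB},H,M)$ be either instance from Lemma 3.12. It has a minimal explanation of size at least $|Z|$ exactly if $\varphi$ is satisfiable.

Add a set $Y$ of $|H|$ new hypotheses and one more hypothesis $\gamma$. For each $m\in M\cup Y$, add a variable $m'$ with the clauses $m\to m'$ and $\gamma\to m'$. The variables $m'$ replace $M$ as the manifestations. A set explains them exactly if it contains $\gamma$, or includes both $Y$ and an explanation of $I$. The minimal explanations are thus $\{\gamma\}$ and the sets $Y\cup E$ with $E\in\mathcal E_M(I)$.

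Two sets of the second kind have distance at most $|H|$. The distance between $\{\gamma\}$ and $Y\cup E$ is $1+|H|+|E|$. So distance at least $1+|H|+|Z|$ is attained exactly if $\varphi$ is satisfiable.

Put $\gamma$ into all bags, and insert the elements of $Y$, the variables $m'$, and the new clauses in three rounds. The width remains $O(q)$, and Lemma 3.9 applies. ∎

For dualHorn languages, the same lower bound holds without minimality.

**Lemma 4.3.** *If $\mathsf{IV}\subseteq\langle\Gamma\rangle$ or $\mathsf{IN}\subseteq\langle\Gamma\rangle$, then Div-ABD$(\Gamma)$ is NP-hard on instances of pathwidth $O(\log n)$.*

*Proof.* It is NP-hard to decide whether a positive 2-CNF formula has two models at distance at least $k$ (Misra et al. 2024). Schmidt et al. (2025) reduce this problem to Div-ABD with implications, and we route their reduction through the bus.

Index the clauses as $K_u$, with repetitions and logarithmic $q$. Take the variables of the formula as hypotheses, the dual bus as knowledge base, and all $g_u$ as manifestations. By Lemma 3.10, the explanations are exactly the sets of true variables of the models of the formula. Removing the bus from the incidence graph leaves disjoint stars. The incidence pathwidth is therefore $O(q)$, and Lemma 3.9 applies. ∎

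**Lemma 4.4.** *Assume ETH. If $\mathsf{IE}\subseteq\langle\Gamma\rangle$, then Div-ABD$(\Gamma)$ cannot be solved in time $2^{o(p\log p)}n^{O(1)}$ on instances of pathwidth $p$.*

*Proof.* Take the construction in Lemma 3.15 up to the definition of good sets. Add a hypothesis $x$. For each ordering clause $C$, add a variable $o_C$ and the implications $h_\omega\to o_C$ for $\omega\in C$. The only manifestation is $m$, with the rules
$$\bigwedge P\to m,\qquad\qquad x\wedge\bigwedge_C o_C\to m.$$
We ask for distance $|H|$, that is, for two complementary explanations.

A good set is an explanation by the first rule, and its complement is one by the second. Conversely, consider two complementary explanations. The one without $h_0$ must use the second rule, so it contains $x$ and some $h_\omega$ from every ordering clause. The other lacks $x$ and must entail $P$. It is therefore good.

After we also remove the two displayed rules, the separator from Lemma 3.15 again leaves components of constant size. The incidence pathwidth is $O(\kappa)$, and Lemma 3.9 applies. ∎

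**Proof of Theorem 4.1.** For the upper bounds, apply Lemma 3.5(1) to the schemes from Lemmas 3.6 and 3.7. For Div-ABD over Horn languages, use the scheme from Lemma 3.8. The lower bounds are Lemmas 4.2–4.4. ∎

## 5 Conclusion

For definite Horn theories, facet recognition, diversity of minimal explanations, and navigation are all NP-complete. Under ETH, their dependence on treewidth has one, two, and three exponentials, respectively. Checking the minimality of a whole explanation accounts for the second exponential, and passing from pairs to families with a large common part accounts for the third. Among finite Boolean languages, and again under ETH, exactly the narrow ones avoid the third exponential.

**Narrow languages.** The first row of Table 1 includes polynomial cases, and we have not optimized its exponents. It remains open which power of $t$ is needed for each language.

**Other parameters.** Our reductions bound the pathwidth. We do not determine the optimal dependence on treedepth or vertex cover number.

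**Short navigation.** The number $\ell$ of enforced hypotheses is large in our hard instances. The joint dependence on $t$ and $\ell$ would be of interest for interactive diagnosis, where a user makes only a few commitments.
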